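# Sharp Detection Limits for Model Poisoning in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD can be monitored for poisoning through the trajectory of its client average. Bonnerjee, Karmakar and Wu (2025) calibrate such a monitor by a time-uniform Gaussian coupling. We determine, up to constants, the smallest gradient-shift attack that any monitor of this trajectory can detect within a given delay. The lower bound comes from an example in which the decaying heterogeneity bias acts as a clock, and honest clients cancel the visible effect of the attack soon after it begins. With many clients or a slow network, attacks much larger than the statistical error then stay hidden forever. A multiscale monitor attains the bound without estimating the Hessian or the noise covariance. With $K$ clients and $n$ iterations, it finds an attack of fixed size in $O(1+K^{-1}\log n)$ steps. Any monitor certified by the coupling above needs order $\sqrt n$ steps.

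## 1 Introduction

Federated learning (McMahan et al., 2017) trains one model on data that remain with many clients. Its basic algorithm is local SGD (Stich, 2019), which alternates gradient steps with averaging through a server or over a network (Koloskova et al., 2020). Since the data are never inspected, a client can corrupt the model by changing the loss on which it trains (Blanchard et al., 2017; Baruch et al., 2019).

Bonnerjee, Karmakar and Wu (2025), henceforth BKW, propose to catch such an attack from the client average $Y_t$. They couple its partial sums with a Gaussian process and use the coupling to calibrate a sequential CUSUM test. Their theory concerns false alarms, and they study power by simulation. This leaves open how quickly an attack can be found, and which attacks cannot be found at all. The difficulty is that an honest run has no fixed mean. Heterogeneous clients create a bias that drifts with the step size and depends on unknown losses.

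### 1.1 Main Contributions

Let the step size be $\eta_t\asymp t^{-\beta}$, let $H$ be the mixing time of the network, and put $\varepsilon=H\eta_n$.

**(1)** We find the detection boundary, including its logarithmic factors.

**Theorem 1.1** (Theorems 2.1 and 3.1, informal). *For strongly convex losses with Lipschitz Hessians, the smallest attack at a time of order $n$ that can be reliably detected within $w$ steps has size of order*

$$
\sqrt{\frac{\log(en/w)}{Kw}}+\Big(\frac{\varepsilon\log(e+nK\varepsilon^4)}{nK}\Big)^{2/5}+\frac{\varepsilon^2}{n^2}. \tag{1.1}
$$

**(2)** The last two terms do not improve with waiting. When they dominate, Section 2 gives attacks that cannot be detected even from the infinite trajectory. One attacker suffices, and knowing the Hessian and the noise covariance does not help.

**(3)** Section 3.1 shows that calibration through the coupling of BKW forces a delay of order at least $\sqrt{n/\delta}$ for an attack of size $\delta$, whatever the statistic.

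**(4)** Section 3.2 gives one monitor that attains (1.1) for all $w$ simultaneously. It does not need the condition $K=o(n^{2\beta-1})$ under which the central limit theorem is proved.

### 1.2 Notations

We write $|\cdot|$ for Euclidean and operator norms. For an array $X=(X^k)_{k\le K}$, $\bar X$ is its client average, and $K\times K$ matrices act on the index $k$. Let $J=K^{-1}\mathbf 1\mathbf 1^\top$ and $\|X\|_q=(K^{-1}\sum_k\mathbb E|X^k|^q)^{1/q}$. Conditional expectation given the data up to time $t$ is $\mathbb E_t$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on the fixed parameters $d,\mu,L,\beta,\eta_0,k_0,\tau$ below. They never depend on $n$, $K$ or the network.

### 1.3 Related Literature

Gu and Chen (2024) prove a central limit theorem for local SGD with a growing number of clients. Beyond BKW, recent Gaussian approximations include Levin et al. (2026) for federated linear stochastic approximation and Keslin and Wu (2026) for constant-step SGD paths. The ADAPT preprint (2026) studies detection delay in Byzantine federated learning, with a lower bound for an idealized model of independent scores. We know of no minimax detection result for the local SGD trajectory.

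The first term of (1.1) is classical for change points (Lorden, 1971; Lai, 1998) and multiscale tests (Dümbgen and Spokoiny, 2001). Monitoring filtered residuals goes back to Willsky and Jones (1976), and Bai et al. (2017) study stealthy attacks on known linear systems. The exponent $2/5$ is the usual bias–variance balance for a twice differentiable trend; see Spokoiny (1998) and Wu and Zhao (2007) on jumps in smooth trends.

What we add is that local SGD itself generates such a nonparametric trend, with amplitude exactly of order $\varepsilon^2$ once finitely many known powers of $t$ are removed. The leading bias was computed for constant steps by Mangold et al. (2025) and Versini et al. (2026).

Our proofs use the second-moment method (Ingster and Suslina, 2003) and martingale concentration in the manner of Frikha and Menozzi (2012). The time shift in Appendix D resembles the derivative processes of Dahlhaus et al. (2019).

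## 2 Lower bounds for attack detection in local SGD

### 2.1 Preliminaries

Client $k$ has loss $f_k(\theta,\xi)$, $\theta\in\mathbb R^d$, and risk $F_k(\theta)=\mathbb Ef_k(\theta,\xi^k)$. Its data $\xi^k_t$ are i.i.d. in $t$ and independent across clients. Client weights are absorbed into the losses. Let $\theta^\star$ minimize $F=K^{-1}\sum_kF_k$, and put $A=\nabla^2F(\theta^\star)$.

Throughout, the risks are $\mu$-strongly convex, the Hessians are bounded and Lipschitz, and the noise is sub-Gaussian. Assumptions A.1–A.3 state this precisely, with a common upper constant $L$.

#### 2.1.1 Communication

Fix $\tau\in\mathbb N$, $\eta_0,k_0>0$ and $\beta\in(1/2,1)$. Local SGD is

$$
\theta_t=C_t(\theta_{t-1}-\eta_tG_t),\qquad G^k_t=\nabla f_k(\theta^k_{t-1},\xi^k_t),\qquad \eta_t=\eta_0(t+k_0)^{-\beta}. \tag{2.1}
$$

Here $C_t=\mathbf C$ at the synchronization times, which are the multiples of $\tau$, and $C_t=I$ otherwise. The observed trajectory is $Y_t=\bar\theta_t$.

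**Assumption 2.1.** The matrix $\mathbf C$ is symmetric and doubly stochastic, and $|\mathbf C-J|\le\rho<1$.

Put $H=\tau/(1-\rho)$ and $\varepsilon=H\eta_n$. We allow $\rho$ to approach one as $n$ or $K$ grows.

#### 2.1.2 Attacks and monitors

In an *attack* at time $t_0$, a set of $K_0$ clients replaces $f_k(\theta,\xi)$ by $f_k(\theta,\xi)-\langle v,\theta\rangle$ for all $t>t_0$. Its *size* is $\delta=K_0|v|/K$. It moves the minimizer by a distance between $\delta/L$ and $\delta/\mu$. At the level of risks, this is the attack in the regression experiment of BKW.

A *monitor* is a possibly randomized stopping time $\hat T$ of $(Y_t)$. It has *level* $\alpha$ if $\mathbb P(\hat T\le n)\le\alpha$ for every unattacked problem satisfying the assumptions.

### 2.2 Attacks that no monitor detects

Define

$$
\Lambda(u)=\sqrt{\frac{\log(en/u)}{Ku}}+\Big(\frac{\varepsilon u}{n}\Big)^2,\qquad \delta^\star(w)=\min_{1\le u\le w}\Lambda(u). \tag{2.2}
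$$

The first term of $\Lambda$ decreases and the second increases. They are equal when $(n/u)^5\log(en/u)=nK\varepsilon^4$, so $\delta^\star(w)$ has the order (1.1).

**Theorem 2.1.** *Let $d=1$, $\mu=1$, $L=5$, $\eta_1\le1/4$ and $\alpha\in(0,1)$. There are $c,c_0,n_0>0$ with the following property. Suppose that $n\ge n_0$, $4\mid K$, $1\le K_0\le K/4$ and $1\le w\le n/4$. Let $\mathbf C=\rho I+(1-\rho)J$, with $H\ge2$ and $\varepsilon\le c_0$.*

*Then there are an honest run, with trajectory law $\mathbb P_0$, and attacked runs, with trajectory laws $\mathbb P_1,\dots,\mathbb P_N$, such that every monitor satisfies*

$$
\frac1N\sum_{j=1}^N\mathbb P_j(\hat T\le t_j+w)\le\mathbb P_0(\hat T\le n)+\alpha. \tag{2.3}
$$

*Run $j$ is attacked by $K_0$ clients at a time $t_j\in[n/2,3n/4]$, with size $c\,\delta^\star(w)$. All the underlying problems satisfy Assumptions A.1–A.3 and have the same Hessian $A$ and the same noise variance.*

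*If the second term of $\Lambda(w)$ exceeds the first, then the laws of the infinite trajectory also satisfy*

$$
d_{\mathrm{TV}}\Big(\mathbb P_0,\ \frac1N\sum_{j=1}^N\mathbb P_j\Big)\le\alpha. \tag{2.4}
$$

The proof is in Appendix B. Appending independent coordinates extends the result to $d>1$. It also applies to every larger class of problems or attacks, including those considered by BKW.

**Remark 2.1** (How the attack is hidden). The bias of $Y_t$ is of order $H\eta_t$, so the iterates slide towards $\theta^\star$ at speed $\varepsilon/n$. A Lipschitz Hessian allows a gradient to change by $\delta$ across an interval of length $\sqrt\delta$. In the example, some honest clients cross such an interval just after the attack starts, and the change in their gradients offsets it.

The attack is therefore visible for only about $n\sqrt\delta/\varepsilon$ steps. Afterwards the run looks like an honest run on a different problem, and it converges to the wrong point.

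**Remark 2.2** (Higher smoothness). Bounding the derivatives of the gradients up to any fixed order $s\ge2$ does not remove the effect. Taking $h\asymp\delta^{1/s}$ in the proof gives the same theorem with $(\varepsilon u/n)^s$ in (2.2).

## 3 An optimal monitor for the local SGD trajectory

### 3.1 Motivation

BKW couple the partial sums of $Y_t-\theta^\star$ with those of a Gaussian recursion $Y^G_t$. Call a monitor *$r_n$-certified* if its alarm probability by time $n$ is at most $\alpha$ for every process whose partial sums, centered at $\theta^\star$, can be coupled within $r_n$ of those of $Y^G$. This is the guarantee obtained when the coupling is the only information used about the null law.

**Proposition 3.1.** *Let $f_k(\theta,\xi)=(\theta-\xi)^2/2$, $\xi\sim N(0,1)$ and $\theta^k_0=0$. Under an attack of size $\delta$ at $t_0$, every $r_n$-certified monitor satisfies $\mathbb P(\hat T\le t_0+w)\le\alpha$ whenever $w\le n-t_0$ and $\eta_{t_0}\delta w^2\le r_n$.*

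The error bound in Theorem 3.1 of BKW is at least of order $n^{1-\beta}$. For $t_0\asymp n$, this forces a delay of order at least $\sqrt{n/\delta}$, for every $K$ and $\beta$. Even an error of order one would force a delay of order $n^{\beta/2}/\sqrt\delta$. An optimal monitor must therefore use finer information about the increments of $Y_t$.

### 3.2 Optimal detection for local SGD

Put

$$
\Psi_t=\eta_t^{-1}(Y_t-Y_{t-1})+Y_{t-1}.
$$

The first summand responds to an attack immediately. The second retains the signal once the iterates have settled.

We compare $\Psi_t$ with a forecast from earlier values. Let $\gamma_l=\beta+l(1-\beta)$, $l_0=\lfloor\beta/(1-\beta)\rfloor$ and $p=l_0+3$. Define $\omega_1(r,u),\dots,\omega_p(r,u)$ by

$$
\psi(r+k_0)=\sum_{i=1}^p\omega_i(r,u)\,\psi(r+k_0-iu)\quad\text{for }\psi(x)=1,\ x,\ x^{-\gamma_0},\dots,x^{-\gamma_{l_0}}. \tag{3.1}
$$

By Proposition D.4, these weights exist and are bounded when $u\le h_0(r+k_0)$, for a constant $h_0\le1/(4p)$.

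> **Algorithm 1: Multiscale monitor**
>
> **Input:** $n,K,\tau,\rho$, the step sizes, and a constant $C_\alpha$.
>
> - Consider the windows $u\in\{\tau,2\tau,4\tau,\dots\}$ with $u\le h_0n/4$.
> - At each $t\in[n/2,n]$ divisible by $\lceil u/2\rceil$, compute
> $$S_{t,u}=\frac1u\sum_{r=t-u+1}^t\Big(\Psi_r-\sum_{i=1}^p\omega_i(r,u)\Psi_{r-iu}\Big).$$
>
> **Output:** the first time $\hat T$ at which some $|S_{t,u}|$ exceeds $C_\alpha\Lambda(u)$.

**Theorem 3.1.** *Grant Assumptions 2.1 and A.1–A.3, and fix $\alpha\in(0,1)$. There are $C_\alpha,C,c_0,n_0>0$ such that, for $n\ge n_0$ and $\varepsilon\le1$, Algorithm 1 has level $\alpha$. Moreover, let $t_0\in[n/2,3n/4]$ and $\tau\le w\le n/4$. Every attack at $t_0$ with $\delta\ge C\delta^\star(w)$ and $\varepsilon\log(2K/K_0)\le c_0$ satisfies*

$$
\mathbb P(t_0<\hat T\le t_0+w)\ge1-2\alpha.
$$

Both results of this section are proved in Appendix C. For fixed $\rho$, the theorem covers a single attacker as long as $\log K=o(n^\beta)$.

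**Remark 3.1** (Optimal delay). Suppose that $\delta$ exceeds a large multiple of $\delta^\star(n/4)$. Theorems 2.1 and 3.1 show that the minimax delay for attacks of size at least $\delta$ has order

$$
1+\frac{\log(e+nK\delta^2)}{K\delta^2}.
$$

**Remark 3.2** (Phase transitions). For fixed $H\ge2$, the smallest attack detectable by time $n$ is as follows.

| Number of clients | Order of $\delta^\star(n/4)$ |
|---|---|
| $K\lesssim n^{4\beta-1}$ | $(nK)^{-1/2}$ |
| $n^{4\beta-1}\lesssim K\lesssim n^{4+4\beta}\log n$ | $\big(\log(e+Kn^{1-4\beta})/(Kn^{1+\beta})\big)^{2/5}$ |
| $K\gtrsim n^{4+4\beta}\log n$ | $n^{-2-2\beta}$ |

Detection thus keeps the parametric rate well beyond $K\asymp n^{2\beta-1}$. On a slow network the transition comes much earlier. If $\varepsilon$ is a small constant, the rate is $(\log n/n)^{2/5}$ already for four clients.

## 4 Conclusion

The boundary (1.1) shows how far trajectory-based attack detection can be improved. For an attack of fixed size, the polynomial delay of coupling-based calibration can be reduced to a logarithmic one. For small attacks, heterogeneity creates an obstruction that no monitor of the average can overcome.

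The upper bound uses stronger noise and smoothness conditions than BKW, and its threshold depends on the constants of the problem class. We have not treated heavy tails, data-driven calibration, or monitors that observe individual clients.

## A Technical assumptions

**Assumption A.1** (Convexity). Each $F_k$ is $\mu$-strongly convex. The initial points are deterministic, $|\theta^k_0-\theta^\star|\le L$, and $|\nabla F_k(\theta^\star)|\le L$.

**Assumption A.2** (Smoothness). For every $k$ and $\xi$, the Hessian $\nabla^2f_k(\cdot,\xi)$ is bounded by $L$ and is $L$-Lipschitz.

**Assumption A.3** (Noise). The noise $g_k=\nabla F_k-\nabla f_k$ satisfies $\mathbb E\exp(|g_k(\theta,\xi^k)|^2/L^2)\le2$ for all $k$ and $\theta$.

Ridge-penalized logistic regression with bounded features is an example.

In the proofs, $\varepsilon\le1$ and $n$ is large. We write $\eta=\eta_n$ and $\lambda=\varepsilon+\sqrt{\eta/K}$. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. Since $1/H\ge\eta\asymp n^{-\beta}$, both $e^{-c'\eta n}$ and $e^{-c'n/H}$ are negligible. The constant $c'>0$ may change from line to line.

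## B Proof of Theorem 2.1

Step I gives the example, and Step II shows that a sufficiently short attack is invisible. Steps III and IV make a permanent attack look like a short one. We choose $c_0$, a noise level $\sigma\le1$, $c$ and $n_0$, in that order.

Put $\delta=c\,\delta^\star(w)$. Let $u$ be the largest integer in $[1,w]$ at which the first term of $\Lambda$ is at least the second, with $u=0$ if there is none. Then

$$
K\delta^2u\le4c^2\log(en/u)\ \text{ if }u\ge1,\qquad \delta\le2c\Big(\frac{\varepsilon(u+1)}n\Big)^2\ \text{ if }u<w. \tag{B.1}
$$

### B.1 Step I: the example

Fix $a\in[0,1]$ and a smooth $\chi:\mathbb R\to[0,1]$. All clients start at $1$. Their stochastic gradients at $x$ are:

- $3x+2-\sqrt2\sigma\xi$, with $\xi\sim N(0,1)$, for $K/2$ clients;
- $2(x-a)+4\delta\chi(x)$ for $K/4$ honest clients, which we call *sensors*;
- $2(x-2+a)$ for the remaining $K/4$ clients.

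In run $j$, $K_0$ clients of the last group attack at time $t_j$ with $v=K\delta/K_0$.

Let $s_t$ be the common iterate of the sensors and $z_t$ the average over the last two groups. Put $\rho_t=\rho$ at synchronization times and $\rho_t=1$ otherwise, and let

$$
\varphi_t=\delta\big(\mathbf 1\{t>t_j\}-\chi(s_{t-1})\big).
$$

With independent standard normal $Z_t$, (2.1) becomes

$$
\begin{aligned}
Y_t&=(1-3\eta_t)Y_{t-1}+\eta_t\big(z_{t-1}/2+\varphi_t+\sigma K^{-1/2}Z_t\big),\\
z_t&=\rho_t\big[(1-2\eta_t)z_{t-1}+2\eta_t(1+\varphi_t)\big]+(1-\rho_t)Y_t,
\end{aligned} \tag{B.2}
$$

$$
s_t-a=\rho_t\big[(1-2\eta_t)(s_{t-1}-a)-4\delta\eta_t\chi(s_{t-1})\big]+(1-\rho_t)(Y_t-a). \tag{B.3}
$$

Let $\mathbb P_0$ be the law of the unattacked run with $a=1$ and $\chi=0$. It is given by (B.2) with $\varphi=0$.

### B.2 Step II: short attacks

Let $\tilde{\mathbb P}_j$ be the law of $Y$ when $\varphi_t$ in (B.2) is multiplied by $\mathbf 1\{t_j<t\le t_j+u\}$. The choices of $a$ and $\chi$ may depend on $j$. We claim that, for suitable times $t_j$,

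$$
d_{\mathrm{TV}}\Big(\mathbb P_0,N^{-1}\sum_j\tilde{\mathbb P}_j\Big)\le\alpha/2. \tag{B.4}
$$

If $u=0$, take $N=1$ and any synchronization time $t_1\in[n/2,3n/4]$. The two laws then coincide.

Otherwise, take as many synchronization times in $[n/2,3n/4]$ as possible with gaps at least $u+H\log^2n$. Since $n/H\gtrsim n^{1-\beta}$, we have $\log(1+N)\gtrsim\log(en/u)$.

Under each law, $s$ and $z$ are causal functions of the observed path. Along a given path, the value of $z_t$ under $\tilde{\mathbb P}_j$ exceeds its value under $\mathbb P_0$ by

$$
\zeta_t=\rho_t[(1-2\eta_t)\zeta_{t-1}+2\eta_t\varphi_t],\qquad\text{so that}\qquad|\zeta_t|\lesssim\eta\sum_{r\le t}e^{-(t-r)/H}|\varphi_r|,
$$

where $\varphi$ is truncated. Thus $\tilde{\mathbb P}_j$ shifts the conditional mean of $Y_t/\eta_t$ by the predictable quantity $D^j_t=\varphi_t+\zeta_{t-1}/2$. The conditional variance remains $\sigma^2/K$. Young's convolution inequality and Cauchy–Schwarz give, on every path,

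$$
\sum_t(D^j_t)^2\lesssim\delta^2u,\qquad\sum_t|D^i_tD^j_t|\lesssim e^{-\log^2n}\delta^2u\quad(i\ne j).
$$

Let $L_j=d\tilde{\mathbb P}_j/d\mathbb P_0$ on any finite horizon. The product $L_iL_j$ equals the likelihood ratio of the shift $D^i+D^j$ multiplied by $\exp(K\sigma^{-2}\sum_tD^i_tD^j_t)$.

By (B.1), $\mathbb E_{\mathbb P_0}L_j^2\le(1+N)^\kappa$ for some $\kappa\lesssim c^2/\sigma^2$, while $\mathbb E_{\mathbb P_0}L_iL_j\le1+o(1)$ for $i\neq j$. For $\kappa\le1$ it follows that

$$
\mathbb E_{\mathbb P_0}\Big(\frac1N\sum_jL_j-1\Big)^2\le\frac{(1+N)^\kappa-1}N+o(1)\le\kappa+o(1).
$$

This bound is uniform in the horizon, so (B.4) holds for small $c$.

If $u=w$, take $a=1$ and $\chi=0$. Then $\mathbb P_j$ and $\tilde{\mathbb P}_j$ agree up to time $t_j+w\le n$, and (B.4) gives (2.3). From now on $u<w$. It suffices to prove (2.4), which implies (2.3).

### B.3 Step III: the clock

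Let $y_t$ be the solution $Y_t$ of (B.2) with $\sigma=0$ and $\varphi=0$, and put $\varepsilon_t=H\eta_t$. We show that, for some constant $c_1>0$,

$$
y_t\asymp\min(1,\varepsilon_t)\ \text{ for all }t,\qquad y_t-y_{t+\tau}\gtrsim\varepsilon_t/t\ \text{ when }\varepsilon_t\le c_1. \tag{B.5}
$$

Apply Proposition D.2 to $\mathbb P_0$ with horizon $t$. The mean $y_t$ does not depend on $K$, so we may let $K\to\infty$ in the error bound.

In that proposition, $U^k_t$ equals $U_t$ on the clients of curvature two and $-U_t$ on the others, where $U_t=\rho_t(U_{t-1}+2)$. Hence $b_t=U_{t-1}/2$. The period mean of $U_t$ is $2H-\tau-1\ge H/2$, and $A=5/2$. In the notation of Appendix D,

$$
y_t=\tfrac15(2H-\tau-1)\eta_t+O_2\big(\varepsilon_t(\varepsilon_t+t^{\beta-1})\big).
$$

Small $\varepsilon_t$ forces $t$ to be large, so this proves (B.5) when $\varepsilon_t\le c_1$.

Now consider the initial period in which $\varepsilon_t>c_1$. Since $\eta_t\le1/4$, both $y_t$ and $z_t$ remain in $[0,1]$. If $H\le2\tau$, this period has bounded length and $y_t\ge4^{-t}$.

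If $H>2\tau$, then $\rho\ge1/2$. The sequence $z_t$ is nondecreasing between synchronizations, and one round sends $z$ to at least $\rho[z+(2c_1/H)(1-z)]$. The fixed point of this increasing map is at least $c_1/(\tau+c_1)$. Thus $z_t\gtrsim1$, and $y_t\ge\frac16\min_{r\le t}z_r\gtrsim1$. This completes (B.5).

We next describe the sensors. Put $\Pi_0=1$ and $\Pi_t=\rho_t(1-2\eta_t)\Pi_{t-1}+1-\rho_t$. For a path $Y$, define $\hat Y_0=1$ and

$$
\hat Y_t=(1-\vartheta_t)\hat Y_{t-1}+\vartheta_tY_t,\qquad\vartheta_t=(1-\rho_t)/\Pi_t\in[0,1].
$$

If $\chi=0$ on $[a,\infty)$, induction in (B.3) gives

$$
s_t-a\le\Pi_t(\hat Y_t-a),\quad\text{with equality as long as }\hat Y\text{ has stayed in }[a,\infty). \tag{B.6}
$$

At synchronization times, $\vartheta_t\ge1-\rho$. So $\hat Y_t$ is an average of past synchronized values, in which those more than $n/16$ steps old have negligible total weight.

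Also $1-\Pi_t\le\rho_t(1-\Pi_{t-1}+2\eta_t)$. For small $c_0$, this gives $\Pi_t\ge1/2$ and $\vartheta_t\le2(1-\rho)$ for $t\ge n/8$.

At synchronization times, the lag $e_t=\hat y_{t-1}-y_t$ satisfies

$$
e_{t+\tau}=(1-\vartheta_t)e_t+y_t-y_{t+\tau}.
$$

Iterating from $n/8$ and using (B.5), we get $e_t\gtrsim\varepsilon/(n(1-\rho))$ on $[n/4,n]$, and $e_t\ge0$ afterwards. Since $\hat y_{t-1}-\hat y_t=\vartheta_te_t$, the sequence $\hat y$ is nonincreasing from $n/4$ onwards, and

$$
\hat y_{t-1}-\hat y_t\gtrsim\varepsilon/n\quad\text{at synchronization times in }[n/4,n]. \tag{B.7}
$$

### B.4 Step IV: the sensors hide the attack

Fix a smooth nondecreasing $\chi_0$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. In run $j$ take

$$
h=C_1\sqrt\delta,\qquad a=\hat y_{t_j-1}-h,\qquad\chi(x)=\chi_0((a-x)/h).
$$

For a large constant $C_1\ge4$, the sensors' Hessian lies in $[1,3]$ and is $1$-Lipschitz.

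The interval $[t_j,t_j+u]$ contains at least $(u+1)/\tau$ synchronization times. For small $c$, (B.1) and (B.7) therefore give

$$
\hat y_t\ge a+h\quad(n/4\le t<t_j),\qquad\hat y_t\le a-3h\quad(t\ge t_j+u). \tag{B.8}
$$

In particular $3h\le a\le1$. The average gradient before the attack is $5x/2+\delta\chi(x)$, so $\theta^\star=-2\delta/5$ and $A=5/2$. Assumptions A.1–A.3 hold.

We also need the sensors to stay above $a$ at earlier times. Let $t'$ and $t''$ be the last synchronization times not exceeding $n/4$ and $3n/8$. For small $c_0$, (B.5) gives $y_t\ge y_{t'}$ at all synchronization times $t\le t'$. It also gives $y_{t''}\le(1-2c_2)y_{t'}$ for a constant $c_2>0$. Since $a\le y_{t''}$ up to a negligible error,

$$
(1-c_2)y_t\ge a\quad\text{at all synchronization times }t\le n/4. \tag{B.9}
$$

Under $\tilde{\mathbb P}_j$, write $Y_t=y_t+W_t+R_t$, where $W$ and $R$ are the responses of the linear system (B.2) to the noise and to the truncated $\varphi$. The homogeneous part of (B.2) contracts the maximum norm by $1-2\eta_t$. Consequently $|R_t|\le\delta\le h/4$, and $W_t$ is centered Gaussian with variance at most

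$$
\frac{\sigma^2}K\sum_{r\le t}\eta_r^2\prod_{i=r+1}^t(1-2\eta_i)^2\lesssim\frac{\sigma^2\eta_t}K.
$$

Moreover, $R_t=0$ for $t\le t_j$.

Let $\mathcal E$ be the event that $|W_t|\le c_2y_t$ for all $t\le n/4$ and $|W_t|\le h/4$ for all $t\ge n/8$. Because $u<w$, we have $\varepsilon^2\ge(nK)^{-1/2}$. Also $\delta\ge c(nK)^{-1/2}$. Hence

$$
K\varepsilon_t^2/\eta_t\gtrsim n^{\beta-1/2}\quad(t\le n),\qquad Kh^2/\eta_t\gtrsim c\,t^{\beta-1/2}\quad(t\ge n/8).
$$

By (B.5) and a union bound,

$$
\mathbb P(\mathcal E^c)\le2\sum_{t\ge1}e^{-c'/(\sigma^2\eta_t)}+o(1)\le\alpha/2
$$

for small $\sigma$ and large $n$.

On $\mathcal E$, we have $|\hat Y_t-\hat y_t|\le h$ for $t\ge n/4$. Here the negligible contribution of early times is absorbed because $h\gtrsim\sqrt c\,\varepsilon/n$. With (B.8) and (B.9), this gives $\hat Y_t\ge a$ for all $t<t_j$, and $\hat Y_t\le a-2h$ for $t\ge t_j+u$.

By (B.6), $\chi(s_t)=0$ in the first range and $\chi(s_t)=1$ in the second. The untruncated $\varphi_t$ therefore vanishes outside $(t_j,t_j+u]$. So, on $\mathcal E$, the truncated process solves the true equations at all times. It follows that $d_{\mathrm{TV}}(\mathbb P_j,\tilde{\mathbb P}_j)\le\alpha/2$, and (B.4) gives (2.4). ∎

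## C Proofs of Section 3

### C.1 Proof of Proposition 3.1

In this model the honest trajectory is exactly $Y^G$. With the same data, the attack moves $Y_{t_0+i}$ by at most $i\eta_{t_0}\delta$.

Consider the process that follows the attacked run up to $t_0+w$ and the honest run afterwards. Its partial sums are within $\eta_{t_0}\delta w^2\le r_n$ of those of $Y^G$, so its alarm probability is at most $\alpha$. The event $\{\hat T\le t_0+w\}$ is the same for this process and for the attacked run. ∎

### C.2 Proof of Theorem 3.1

We use the operator $\mathcal L$, the products $P_{r,t}$ and the notation $O_2$ from Appendix D.

**Step I: false alarms.** For an honest run, with $m_t=\mathbb EY_t-\theta^\star$,

$$
\mathbb E\Psi_t=\theta^\star+\mathcal Lm_t+(I-A)m_{t-1}.
$$

By Proposition D.2, on each residue class modulo $\tau$ this is a linear combination of $1$ and the powers $(t+k_0)^{-\gamma_l}$, plus $O_2(\lambda^2)$. Replacing $t-1$ by $t$ in those powers costs only $O_2(\varepsilon/n)$.

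The forecast (3.1) removes the linear combination. It also removes affine functions, and over $pu$ steps the remainder is within $O(\lambda^2u^2/n^2)$ of an affine function on that residue class. Since $\eta\lesssim n^{-1/2}$,

$$
|\mathbb ES_{t,u}|\lesssim(\varepsilon u/n)^2+\eta/K\lesssim\Lambda(u). \tag{C.1}
$$

There are at most $2n/u$ tests with window $u$. By Proposition D.3, for large $C_\alpha$ the false alarm probability is at most a constant times

$$
\sum_u(n/u)(en/u)^{-c'C_\alpha^2}.
$$

The windows form a geometric sequence, so this is at most $\alpha$ once $C_\alpha$ is large enough.

**Step II: the response to an attack.** Let $X_t$ be the attacked iterates minus the honest ones, with the same data. It satisfies (D.2) with $X_{t_0}=0$ and input $\varphi^k=v$ on the attackers and zero elsewhere. Put $\bar v=K_0v/K$ and $[X]=K^{-1}\sum_k\|X^k\|_{L^2}$.

For $t_0\le t\le t_0+u$, Proposition D.1(a) gives

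$$
[X_t]\lesssim\delta\min(1,\eta u),\qquad\|X_t\|_2\lesssim\delta\sqrt{K/K_0}.
$$

Unrolling the recursion gives

$$
(I-J)X_t=\sum_{r=t_0+1}^t\eta_r(P_{r-1,t}-J)(\varphi-M_rX_{r-1}).
$$

Bound each term either by double stochasticity or by (D.1). This yields

$$
[(I-J)X_t]\lesssim\eta\delta\sum_{i\ge0}\min\big\{1,\sqrt{K/K_0}\,e^{-i/(2H)}\big\}\lesssim\delta\varepsilon\log(2K/K_0).
$$

With $N_t=\mathbb E_{t-1}M_t$, averaging over clients gives

$$
\mathcal L\,\mathbb E\bar X_t=\bar v-\mathbb E\big[(\bar N_t-A)\bar X_{t-1}\big]-\mathbb E\,\overline{N_t(I-J)X_{t-1}}.
$$

By Assumption A.2 and Proposition D.2, $\|\bar N_t-A\|_{L^2}\lesssim\min(1,\lambda+\delta)$. Hence $\mathcal L\,\mathbb E\bar X_t=\bar v+O(\kappa\delta)$, where

$$
\kappa=\lambda+\min(\delta,\eta u)+\varepsilon\log(2K/K_0).
$$

Let $Q_t=\prod_{i=t_0+1}^t(I-\eta_iA)$. Solving the last recursion gives $\mathbb E\bar X_t=(I-Q_t)A^{-1}\bar v+O(\kappa\delta)$. For $t_0<t\le t_0+u$, the attack therefore changes $\mathbb E\Psi_t$ by

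$$
\big\{Q_{t-1}+(I-Q_{t-1})A^{-1}\big\}\bar v+O(\kappa\delta). \tag{C.2}
$$

The matrix in braces is symmetric, with eigenvalues at least $\min(1,1/L)$. For small $\kappa$, the component of (C.2) along $\bar v$ is thus at least $c'\delta$.

**Step III: choice of window.** Choose a window $u\le w$ from the grid with $\Lambda(u)\lesssim\delta^\star(w)$. Fix a small constant $c_3$.

If $\min(\delta,\eta u)>c_3$, replace $u$ by the largest grid point below $c_3/\eta$. In that case $\Lambda(u)=o(1)$ while $\delta>c_3$. In either case, by the choice of $c_0$, $C$ and $n_0$, the quantity $\kappa$ is small and $\delta/\Lambda(u)$ exceeds any prescribed constant.

There is a test time $t\in(t_0+\lfloor u/2\rfloor,t_0+u]$. Its forecasts use only times up to $t_0$, while at least half of its window follows the attack. By (C.1) and (C.2), $|\mathbb ES_{t,u}|\ge2C_\alpha\Lambda(u)$ under the attack.

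Proposition D.3 now gives an alarm by time $t$ with probability at least $1-\alpha$. By Step I, an alarm by time $t_0$ has probability at most $\alpha$. ∎

## D Auxiliary propositions

Let $P_{r,t}=C_t\cdots C_{r+1}$. For $q\in\{2,4\}$,

$$
\|(P_{r,t}-J)X\|_q\lesssim e^{-(t-r)/(2H)}\|X\|_q. \tag{D.1}
$$

For $q=2$ this follows from Assumption 2.1. For $q=4$, interpolate with the bound $2$ on the $\ell^\infty$ operator norm.

Consider an adapted recursion

$$
X_t=C_t\big[(I-\eta'_tM_t)X_{t-1}+\eta'_t\varphi_t\big],\qquad t>t_1, \tag{D.2}
$$

with deterministic steps $\eta'_t$ and $(M_tX)^k=M^k_tX^k$. Each $M^k_t$ is symmetric, with $|M^k_t|\le L$ and $\mathbb E_{t-1}M^k_t\succeq\mu I$. The pairs $(M^k_t,\varphi^k_t)$ are conditionally independent over $k$ given the past.

The difference of two runs with the same data has this form. There, $M^k_t$ is the mean of $\nabla^2f_k(\cdot,\xi^k_t)$ over the segment joining the two iterates.

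**Proposition D.1** (Stability). *Let $q\in\{2,4\}$.*

*(a) If $\eta'_t$ is below a small constant, then $a_t=(\|X^k_t\|_{L^q})_k$ satisfies, entrywise,*

$$
a_t\le C_t\big[(1-\mu\eta'_t/2)a_{t-1}+\eta'_t(\|\varphi^k_t\|_{L^q})_k\big].
$$

*(b) If $\eta'_r\asymp\eta$, $\|\varphi_r\|_q\le B_0$ and $\|\mathbb E_{r-1}\bar\varphi_r\|_{L^q}\le B_1$ for $t_1<r\le t$, then*

$$
\|X_t\|_q\lesssim\lambda B_0+B_1+e^{-c'\eta(t-t_1)}\|X_{t_1}\|_q.
$$

For a deterministic sequence, put $\Delta e_t=e_{t+\tau}-e_t$ and $\mathcal Le_t=\eta_t^{-1}(e_t-e_{t-1})+Ae_{t-1}$. Write $e=O_2(B)$ if

$$
|\Delta^je_t|\lesssim Bn^{-j},\qquad j=0,1,2,
$$

on every range $t\asymp n$, with constants depending on the range. For arrays, use the norm $\|\cdot\|_2$.

Let $A_k=\nabla^2F_k(\theta^\star)$, and let $U_t$ be the $\tau$-periodic solution of

$$
U_t=(C_t-J)\big(U_{t-1}-(\nabla F_k(\theta^\star))_k\big).
$$

By (D.1), it exists and $\|U_t\|_2\lesssim H$. Put $b_t=-K^{-1}\sum_kA_kU^k_{t-1}$, and let $b$ be its period mean.

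**Proposition D.2** (The honest trend). *For an honest run, $\|\theta_t-\theta^\star\|_4\lesssim\lambda$ when $t\asymp n$. The mean $m_t=\mathbb EY_t-\theta^\star$ satisfies*

$$
\mathcal Lm_t=\eta_tb_t+O_2(\lambda^2),\qquad m_t=\sum_{l=0}^{l_0}v_l(t+k_0)^{-\gamma_l}+O_2(\lambda^2),
$$

*where $v_0=\eta_0A^{-1}b$ and $|v_l|\lesssim H$.*

**Proposition D.3** (Concentration). *Let the real weights $|a_t|\lesssim1/u$ be supported on an interval $\mathcal I\subset[n/8,n]$ of length $O(u)$. For honest and attacked runs, and all $x>0$,*

$$
\mathbb P\Big(\Big|\sum_ta_t(\Psi_t-\mathbb E\Psi_t)\Big|>\frac x{\sqrt{Ku}}\Big)\le2d\,e^{-c'x^2}.
$$

**Proposition D.4** (Forecast weights). *There is $h_0>0$ such that (3.1) has a unique, uniformly bounded solution whenever $0<u\le h_0(r+k_0)$.*

### D.1 Proofs of the auxiliary results

*Proof of Proposition D.1.* If $\mathbb E[D\mid X]=0$, then

$$
\|X+D\|_{L^q}^2\le\|X\|_{L^q}^2+4\|D\|_{L^q}^2. \tag{D.3}
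$$

For $q=2$ this is orthogonality. For $q=4$, expansion gives

$$
\mathbb E|X+D|^4\le\mathbb E|X|^4+8\mathbb E|X|^2|D|^2+3\mathbb E|D|^4,
$$

and Cauchy–Schwarz applies.

Write $N_t=\mathbb E_{t-1}M_t$. By (D.3), multiplication by $I-\eta'_tM^k_t$ multiplies $\|X^k_{t-1}\|_{L^q}^2$ by at most $(1-\mu\eta'_t)^2+16L^2\eta_t'^2$. This and Minkowski's inequality prove (a).

For (b), put $E_t=e^{-c'\eta(t-t_1)}\|X_{t_1}\|_q$, with $c'$ small. Part (a) gives $\|X_t\|_q\lesssim B_0+E_t$. Unroll the recursion as

$$
(I-J)X_t=(P_{t_1,t}-J)X_{t_1}+\sum_{r=t_1+1}^t\eta'_r(P_{r-1,t}-J)(\varphi_r-M_rX_{r-1}).
$$

By (D.1) and $\eta\le1/H$, we obtain $\|(I-J)X_t\|_q\lesssim\varepsilon B_0+E_t$.

The client average satisfies

$$
\bar X_t=(I-\eta'_t\bar N_t)\bar X_{t-1}+\eta'_t\Big(\mathbb E_{t-1}\bar\varphi_t-\overline{N_t(I-J)X_{t-1}}\Big)+\eta'_tD_t,
$$

where $D_t$ is an average of $K$ conditionally independent centered terms. Repeated use of (D.3) gives $\|D_t\|_{L^q}\lesssim(B_0+E_t)/\sqrt K$. Another use of (D.3), with convexity of the square, gives

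$$
\|\bar X_t\|_{L^q}^2\le(1-\mu\eta'_t)\|\bar X_{t-1}\|_{L^q}^2+O\big(\eta(\lambda B_0+B_1+E_t)^2\big).
$$

Iteration proves (b). ∎

*Proof of Proposition D.2.* The error $x_t=\theta_t-\theta^\star$ satisfies (D.2) with $\varphi^k_t=-\nabla f_k(\theta^\star,\xi^k_t)$. Proposition D.1(a) gives $\sup_t\|x_t\|_4\lesssim1$, since the finitely many large initial steps cost only a constant.

Part (b), with $B_1=0$, then gives $\|x_t\|_4\lesssim\lambda$ for $t\asymp n$. Here and below, we start each recursion at a fixed fraction of $t$, so its initial value has a negligible effect.

**Step I: smoothness in time.** Extend the data to all integer times. If $X_t=\Phi_t(\xi_t,\xi_{t-1},\dots)$, define

$$
X^+_t=\Phi_{t+\tau}(\xi_t,\xi_{t-1},\dots),\qquad\partial X=X^+-X.
$$

Then $\mathbb E\partial^jX_t=\Delta^j\mathbb EX_t$. Since $C_{t+\tau}=C_t$,

$$
\partial^jx_t=C_t[\partial^jx_{t-1}-\partial^j(\eta_tG_t)].
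$$

Let $M_t$ be the mean sample Hessian between $\theta_{t-1}$ and $\theta^+_{t-1}$. Then

$$
\partial G_t=M_t\,\partial x_{t-1},\qquad\partial^2G_t=M^+_t\partial^2x_{t-1}+(\partial M_t)\,\partial x_{t-1}, \tag{D.4}
$$

and $|\partial M^k_t|\le L(|\partial x^k_{t-1}|+|(\partial x^k_{t-1})^+|)$. The product rule gives

$$
\begin{aligned}
\partial(\eta_tG_t)&=\eta_{t+\tau}\partial G_t+(\Delta\eta_t)G_t,\\
\partial^2(\eta_tG_t)&=\eta_{t+2\tau}\partial^2G_t+2(\Delta\eta_{t+\tau})\partial G_t+(\Delta^2\eta_t)G_t.
\end{aligned}
$$

We also have $|\Delta^j\eta_t|\lesssim\eta n^{-j}$, $\|G_t\|_4\lesssim1$ and $\|\mathbb E_{t-1}\bar G_t\|_{L^4}\lesssim\lambda$.

Apply Proposition D.1(b) to $\partial x$ with $q=4$, $B_0\lesssim n^{-1}$ and $B_1\lesssim\lambda n^{-1}$. Then apply it to $\partial^2x$ with $q=2$, $B_0\lesssim n^{-2}$ and $B_1\lesssim\lambda n^{-2}$. This yields

$$
\|\partial x_t\|_4\lesssim\lambda/n,\qquad\|\partial^2x_t\|_2\lesssim\lambda/n^2. \tag{D.5}
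$$

**Step II: the equation for the mean.** By (D.4) and (D.5), the array $V^k_t=\mathbb EG^k_t-\nabla F_k(\theta^\star)$ is $O_2(\lambda)$. The array $e_t=(I-J)\mathbb Ex_t-\eta_tU_t$ satisfies

$$
e_t=(C_t-J)\big(e_{t-1}+(\eta_{t-1}-\eta_t)U_{t-1}-\eta_tV_t\big).
$$

Its input is $O_2(\eta\lambda)$, and $\Delta$ commutes with this recursion. So (D.1) gives $e=O_2(\varepsilon\lambda)$.

Let $R_k(x)=\nabla F_k(\theta^\star+x)-\nabla F_k(\theta^\star)-A_kx$. Both $R_k$ and its derivative vanish at zero, and the derivative is $L$-Lipschitz. The identities (D.4) for $R_k$, together with (D.5) and Cauchy–Schwarz, give

$$
K^{-1}\sum_k\mathbb ER_k(x^k_t)=O_2(\lambda^2).
$$

Averaging (2.1) now yields

$$
\mathcal Lm_t=-\frac1K\sum_k\Big\{A_k(\eta_{t-1}U^k_{t-1}+e^k_{t-1})+\mathbb ER_k(x^k_{t-1})\Big\}=\eta_tb_t+O_2(\lambda^2).
$$

**Step III: solving the equation.** Choose a periodic $\Gamma_t$ with $\Gamma_t-\Gamma_{t-1}=b_t-b$ and $|\Gamma_t|\lesssim H$. With $T=t+k_0$, Taylor expansion gives

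$$
\begin{aligned}
\mathcal L(\eta_t^2\Gamma_t)&=\eta_t(b_t-b)+O_2(\varepsilon^2),\\
\mathcal L(T^{-\gamma_l}v)&=T^{-\gamma_l}Av-\gamma_l\eta_0^{-1}T^{-\gamma_{l+1}}v+O_2(|v|n^{-\gamma_l-1}).
\end{aligned}
$$

Take $v_0=\eta_0A^{-1}b$ and $v_{l+1}=\gamma_l\eta_0^{-1}A^{-1}v_l$. The terms telescope, and $\gamma_{l_0+1}>2\beta$. Hence

$$
\tilde m_t=m_t-\eta_t^2\Gamma_t-\sum_{l\le l_0}v_lT^{-\gamma_l}
$$

satisfies $\mathcal L\tilde m=O_2(\lambda^2)$. Successively for $j=0,1,2$, the product rule gives

$$
\Delta^j\tilde m_t=(I-\eta_{t+j\tau}A)\Delta^j\tilde m_{t-1}+O(\eta\lambda^2n^{-j}),
$$

and therefore $|\Delta^j\tilde m_t|\lesssim\lambda^2n^{-j}$. Finally, $\eta_t^2\Gamma_t=O_2(\varepsilon^2)$. ∎

*Proof of Proposition D.3.* Put $g^k_t=g_k(\theta^k_{t-1},\xi^k_t)$. Up to a deterministic term,

$$
\Psi_t=\bar g_t+K^{-1}\sum_k\big(\theta^k_{t-1}-\nabla F_k(\theta^k_{t-1})\big).
$$

Reveal the data $\xi^j_r$ in lexicographic order of $(r,j)$. Each affects the run only through $g^j_r$.

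Changing $g^j_r$ by $z$ changes one client's iterate, before mixing, by $\eta_rz$. Apply Proposition D.1(a) conditionally. The expected changes of the iterates at time $t$, summed over clients, are then at most a constant times $\eta_r|z|\pi_{r,t}$, where

$$
\pi_{r,t}=\exp\Big(-\frac\mu2\sum_{i=r+1}^t\eta_i\Big).
$$

Thus the conditional expectation of each coordinate of $\sum_ta_t\Psi_t$ is a Lipschitz function of $g^j_r$, with constant $O(\kappa_r/(Ku))$, where

$$
\kappa_r=\mathbf 1\{r\in\mathcal I\}+\eta_r\sum_{t\in\mathcal I,\,t>r}\pi_{r,t-1}.
$$

For $r\ge n/16$, summing a geometric series gives $\kappa_r\lesssim1$. For earlier $r$, $\kappa_r$ is negligible. Also $\sum_r\kappa_r\lesssim u$, because $\sum_{r\le t}\eta_r\pi_{r,t}\lesssim1$.

By Assumption A.3, the Doob martingale increments are conditionally sub-Gaussian. Their variance proxies sum to at most a constant times

$$
K\sum_r\frac{\kappa_r^2}{(Ku)^2}\lesssim\frac1{Ku}.
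$$

The exponential Markov inequality and a union bound over coordinates finish the proof. ∎

*Proof of Proposition D.4.* The span of the powers in (3.1) is invariant under scaling. We may therefore use the nodes $1-ih$, where $h=u/(r+k_0)$.

The Wronskian of these distinct powers at $1$ is a nonzero Vandermonde determinant. Their span thus has a basis

$$
\psi_j(x)=(1-x)^j+O(|1-x|^p),\qquad0\le j<p.
$$

In this basis, (3.1) reads $\sum_i\omega_ih^{-j}\psi_j(1-ih)=\mathbf 1\{j=0\}$. As $h\to0$, the coefficient matrix tends to the invertible Vandermonde matrix $(i^j)$. Its inverse is therefore bounded for all sufficiently small $h$. ∎
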